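# Extracting an asymptotically i.i.d. sample from a weakly dependent regression design with known density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with a dependent design in $\mathbb R^d$ and responses that are independent given the design. On a cube $B$, the marginal design density is known and bounded below, and the conditional densities given the past are bounded and Hölder of order $s\in(0,1]$. We give an explicit rule, built from the marginal density alone, that selects and reorders observations. Under geometric strong mixing it keeps a proportion $1-o(1)$ of the observations in $B$. Every event then has its i.i.d. probability, up to a vanishing relative error and a superpolynomially small additive error. Risk bounds for i.i.d. designs and polynomially bounded losses therefore carry over with their constants, for every estimator and regression function. Under $\beta$-mixing at rate $l^{-\theta}$, $0<\theta\le1$, the largest asymptotically i.i.d. sample that a selection rule can guarantee has size $\min(n,n^{2s/d+2\theta/(1+\theta)})$, up to logarithmic factors. If the density is unknown, this size is $n^{2\theta/(1+\theta)}$, again up to logarithmic factors.

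## 1 Introduction

Consider observations $(X_t,Y_t)_{t\le n}$ from the model $Y_t=r(X_t)+\varepsilon_t$, where the $X_t$ are dependent and share a known density $g$. Bertin, Fermin and Padrino [4], following the i.i.d. construction of [14], proved that a Goldenshluger–Lepski estimator of $r(x)$ keeps its adaptive rate under geometric strong mixing. Related results cover unknown $g$ [5], density estimation [6], series estimators [1] and empirical risk minimizers [9]. Each of them reworks an i.i.d. proof with an inequality for dependent variables. This leaves two questions. Can the dependence be removed once, for all procedures, at no asymptotic cost? And what is gained by knowing $g$?

The standard general reduction keeps one observation out of $l$ and applies Berbee's coupling [2, 23]. It yields about $n/\log n$ observations under geometric $\beta$-mixing, and about $n^{\theta/(1+\theta)}$ when $\beta_l=O(l^{-\theta})$. The principle of whitening by windowing [13, 16] uses all the data, but concerns kernel-type statistics. Asymptotic equivalence theorems such as [8, 11] cover all procedures, but need a smooth regression function and a regular noise law.

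The closest earlier result is due to de Bernardini, Gallesco and Popov [3]. They consider Markov chains whose transition density, relative to the invariant law, is Hölder and uniformly within $\epsilon$ of $1$. They show that the unordered sample is within $O(\epsilon\sqrt{\log(1/\epsilon)})$ of an i.i.d. one in total variation, for all $n$. Han and Niles-Weed [12] make a related comparison for independent variables with different laws. For a fixed chain this distance does not in general tend to zero, because empirical means retain their long-run variance.

A known density removes this obstacle. We cut the region of interest into small cells, simulate from $g$ the cells that an i.i.d. sample would visit, and fill each simulated visit with the earliest unused observation of that cell.

First, under the mixing condition of [4] and for Hölder conditional densities of any order $s>0$, this rule discards a vanishing proportion of the data in the region. Its output is i.i.d. up to a small *relative* error and a negligible additive one (Theorem 1). The rule uses neither $s$ nor the mixing rate, and nothing is assumed about $r$ or the noise law.

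Second, we determine how many asymptotically i.i.d. observations can be selected when $\beta_l=O(l^{-\theta})$, with $s,\theta\in(0,1]$ (Theorems 2 and 3). Up to logarithmic factors, the sizes are as follows.

| Rule | Size of the sample |
|---|---|
| Regular spacing with Berbee's bound | $n^{\theta/(1+\theta)}$ |
| Best selection rule, $g$ unknown | $n^{2\theta/(1+\theta)}$ |
| Best selection rule, $g$ known | $\min\big(n,\ n^{2s/d+2\theta/(1+\theta)}\big)$ |

Knowing $g$ thus multiplies the size by $n^{2s/d}$, until the data are exhausted. A proportion $1-o(1)$ can be kept if $\theta>(d-2s)/(d+2s)$, and no positive proportion can be guaranteed if $\theta<(d-2s)/(d+2s)$.

Several ingredients of the proofs are borrowed. Arranging a trajectory in an array with one row per state is classical for Markov chains [7], and queues of logged data are used in offline policy evaluation [15]. Our telescoping argument is a form of Lindeberg's method for mixing sequences [18], combined with a martingale decomposition. The new step is a second-order bound for the array, which shows that the gains from smoothness and from mixing multiply. The observation that a known design matters when $r$ is unrestricted goes back to Robins and Ritov [21].

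Section 2 gives the hypotheses, Section 3 the rule and Section 4 the results. Appendix A contains technical lemmas, Appendix B proves the propositions of Section 4, and Appendix C proves the lower bounds.

## 2 Model

The design $\mathbb X=(X_t)_{t\ge1}$ takes values in $\mathbb R^d$, and each $X_t$ has density $g$. Stationarity is not required. Given $\mathbb X$, the responses are independent and $Y_t$ has law $R(X_t,\cdot)$, for an arbitrary Markov kernel $R$. The model of [4] is $d=1$ and $R(x,\cdot)=N(r(x),\sigma^2)$.

We work on the cube $B=[0,1]^d$, with the sup norm $|\cdot|$. Put $p=\int_Bg$ and let $\nu$ be the law with density $g\mathbf 1_B/p$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, with $\mathcal F_0$ trivial.

**$(H_1)$** We have $g\ge g_{\inf}>0$ on $B$.

**$(H_2)$** There are $s\in(0,1]$ and $Q>0$ such that, for every $t$, the law of $X_t$ given $\mathcal F_{t-1}$ almost surely has on $B$ a density $f_t$ with
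$$f_t(x)\le Q,\qquad |f_t(x)-f_t(y)|\le Q|x-y|^s,\qquad x,y\in B .$$

We use the version $g=\mathbb Ef_t$ on $B$, which satisfies the same bounds. The mixing coefficients are
$$\alpha_l=\sup_t\ \sup_{E\in\mathcal F_t,\ E'\in\sigma(X_u,\,u\ge t+l)}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$
$$\beta_l=\sup_t\ \mathbb E\,d_{TV}\Big(\mathrm{Law}\big((X_u)_{u\ge t+l}\mid\mathcal F_t\big),\ \mathrm{Law}\big((X_u)_{u\ge t+l}\big)\Big).$$
Recall that $\alpha_l\le\beta_l$. We assume one of the following.

**$(H_3)$** For some $A>0$ and $a\in(0,1)$, we have $\alpha_l\le Aa^l$ for all $l\ge1$.

**$(H_3')$** For some $A>0$ and $\theta\in(0,1]$, we have $\beta_l\le Al^{-\theta}$ for all $l\ge1$.

We write $\mathcal L$ for the class of designs satisfying $(H_1)$, $(H_2)$ and $(H_3')$ with given constants.

**Example 1.** Let $X_t=M_t+\eta_t$, where $\eta_t$ is independent of $(M_t,X_1,\dots,X_{t-1})$ and has a fixed bounded $s$-Hölder density. Then $(H_2)$ holds, however $M_t$ depends on the past. The property is preserved by a smooth change of variable. In particular, the transformed Gaussian autoregression of [4, Example 2] satisfies $(H_1)$–$(H_3)$ with $s=1$ on every compact interval interior to its support.

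**Example 2.** Hypothesis $(H_2)$ is stronger than the bound on bivariate densities used in [4], and that bound would not suffice here. Let $X_{3i-2},X_{3i-1}$, $i\ge1$, be independent and uniform on $[0,1]$, and let $X_{3i}=X_{3i-2}+X_{3i-1}$ modulo $1$. This design is pairwise independent and $2$-dependent. Yet any set of more than $2n/3+2$ observations contains a complete triple, so its law is singular with respect to the i.i.d. law.

## 3 Statistical Procedure

A *selection rule of size $m$* is a possibly randomized map from the data to indices $T_1,\dots,T_m\in\{1,\dots,n\}$. Its output is $\mathcal S=(X_{T_i},Y_{T_i})_{i\le m}$. Let $\mathbb P^*_m$ be the law of $m$ i.i.d. pairs with law $\nu(dx)R(x,dy)$. The error of the rule is
$$\Delta(T,\mathbb X)=d_{TV}\big(\mathrm{Law}(\mathcal S),\mathbb P^*_m\big).$$

For an integer $N$, the *$N$-grid* is defined as follows. Cut $B$ along the first coordinate into $N$ slabs of equal $\nu$-mass. Cut each slab in the same way along the second coordinate, and so on. This gives $N^d$ boxes of mass $N^{-d}$. We set
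$$N=\Big\lceil\big(n/(\log n)^4\big)^{1/d}\Big\rceil,\qquad k=N^d,\qquad m_n=\Big\lfloor np\Big(1-\frac1{\log n}\Big)\Big\rfloor,$$
and call the boxes $B_1,\dots,B_k$ of this grid *cells*. Note that $np$ is the expected number of observations in $B$.

**The quota rule.** Let $1\le m\le m_n$.

1. Draw $\xi_1,\dots,\xi_m$ uniformly from $\{1,\dots,k\}$, independently of each other and of the data.
2. For $i=1,\dots,m$, let $T_i$ be the smallest unused index $t\le n$ with $X_t\in B_{\xi_i}$.

If no such index exists, the rule *fails* and takes any unused index instead.

**The blind rule.** When $g$ is unknown, attach independent uniform labels $\zeta_t\in\{1,\dots,k\}$ to the observations. Then run the same two steps on the pairs $(X_t,\zeta_t)$, with cells $B\times\{c\}$.

## 4 Results

The first subsection reduces the problem to a telescoping sum, the second gives the upper bounds, and the third shows that they are optimal.

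Constants $C,c>0$ depend only on $d$, on the constants in the hypotheses, and on the exponents $D,\kappa,s'$ below. We write $u\lesssim v$ for $u\le C(\log n)^Cv$. Throughout, $n$ is larger than such a constant.

### 4.1 Comparison with an independent array

Fix a measurable function $\Psi$ of $m$ pairs, with values in $[0,1]$. Let $\Phi(x_1,\dots,x_m)$ be its integral against $\prod_iR(x_i,dy_i)$. Our two rules select distinct indices without looking at the responses, so
$$\mathbb E\Psi(\mathcal S)=\mathbb E\Phi(X_{T_1},\dots,X_{T_m}).$$

For a finite sequence of points $z$, let $\Pi_z$ be the following law of an array $\omega=(\omega_{c,i})_{c\le k,\,i\ge1}$. Row $c$ begins with the terms of $z$ that lie in $B_c$, in their order. The remaining entries, called *free*, are independent, with law $\nu(\cdot\mid B_c)$ in row $c$. With $j_i=\#\{i'\le i:\xi_{i'}=\xi_i\}$, put
$$F_\xi(\omega)=\Phi(\omega_{\xi_1,j_1},\dots,\omega_{\xi_m,j_m}),\qquad F=\mathbb E_\xi F_\xi,$$
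$$V(z)=\int F\,d\Pi_z,\qquad v_t=\mathbb EV(X_1,\dots,X_t).$$

When $z$ is empty, the entries read by $F_\xi$, with $\xi$ random, are i.i.d. with law $\nu$. When $z=(X_1,\dots,X_n)$ and the rule does not fail, they are $X_{T_1},\dots,X_{T_m}$. Hence
$$v_0=\mathbb E_m^*\Psi,\qquad|\mathbb E\Psi(\mathcal S)-v_n|\le\mathbb P(\text{failure}).\tag{1}$$
The same holds for the blind rule, on the space enlarged by the labels.

The next three propositions assume $(H_1)$, $(H_2)$ and $m\le m_n$. They are proved in Appendix B.

**Proposition 1.** *For both rules, $\mathbb P(\text{failure})\le Cn^{-D}$ for every $D>0$ under $(H_3)$, and $\mathbb P(\text{failure})\lesssim n^{-\theta}$ under $(H_3')$.*

**Proposition 2.** *Assume $(H_3)$ and use the quota rule. Let $\bar v=\max_{0\le t\le n}v_t$. For all $\kappa\ge2$ and $D>0$,*
$$\max_{t\le n}|v_t-v_0|\le C(\log n)^Cn^{-s/d}\,\bar v^{\,1-1/\kappa}+Cn^{-D}.$$

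**Proposition 3.** *Assume $(H_3')$. Let $\delta_n=n^{-s/d}$ for the quota rule and $\delta_n=1$ for the blind rule. For every integer $1\le L\le n$,*
$$|v_n-v_0|\lesssim\Lambda+\sqrt\Lambda+\frac{\sqrt m\,L\delta_n}{n}+\mathbf 1_{\{L<n\}}\sqrt m\,\big(\delta_nL^{-\theta}+L^{-(1+\theta)/2}\big),$$
*where $\Lambda=\frac mn\big(\delta_n^2L^{1-\theta}+\delta_nL^{(1-\theta)/2}\big)$.*

### 4.2 Independence of the selected sample

**Theorem 1 (Geometric mixing).** *Assume $(H_1)$, $(H_2)$ and $(H_3)$, and let $0<s'<s$ and $D>0$. For every $m\le m_n$, every kernel $R$ and every measurable $\Psi$ with values in $[0,1]$, the output of the quota rule satisfies*
$$\big|\mathbb E\Psi(\mathcal S)-\mathbb E_m^*\Psi\big|\le Cn^{-s'/d}\,\mathbb E_m^*\Psi+Cn^{-D}.$$

*Proof.* Choose $\kappa\ge2$ with $D/\kappa<(s-s')/d$. We have $\bar v^{\,1-1/\kappa}\le n^{D/\kappa}(\bar v+n^{-D})$, so Proposition 2 gives
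$$\max_{t\le n}|v_t-v_0|\le Cn^{-s'/d}\,\bar v+Cn^{-D}.$$
For large $n$ this implies $\bar v\le2v_0+Cn^{-D}$. Substitute this bound in the right-hand side, then use (1) and Proposition 1. ∎

Applying the theorem, with $2D$ in place of $D$, to a loss divided by $n^D$ gives the following.

**Corollary 1 (Transfer of risks).** *Under the hypotheses of Theorem 1, take any procedure based on $m_n$ pairs and any loss with values in $[0,n^D]$. Let $\mathcal R^*$ be its risk under $\mathbb P^*_{m_n}$, and $\mathcal R$ its risk on the output of the quota rule. Then, uniformly over procedures, losses and kernels $R$,*
$$|\mathcal R-\mathcal R^*|\le Cn^{-s'/d}\,\mathcal R^*+Cn^{-D}.$$

**Remark 1.** An i.i.d. design of length $n$ puts about $np\sim m_n$ points in $B$, so the dependence costs nothing to first order. The corollary applies to pointwise, integrated and uniform losses of estimators truncated at a power of $n$, and to the coverage of confidence bands. Because the main error is relative, it preserves oracle inequalities and exact asymptotic constants. A total variation bound of order $n^{-s/d}$ would not do so when the risk is smaller than $n^{-s/d}$.

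For slower mixing, define
$$\gamma_0=\frac{2\theta}{1+\theta},\qquad\gamma=\frac{2s}d+\frac{2\theta}{1+\theta}.$$

**Theorem 2 (Polynomial mixing).** *For $m\le m_n$, uniformly over $\mathbb X\in\mathcal L$ and over kernels $R$,*
$$\Delta(\text{quota},\mathbb X)\lesssim\Big(\frac m{n^{\gamma}}\Big)^{1/8}+n^{-\theta},\qquad\Delta(\text{blind},\mathbb X)\lesssim\Big(\frac m{n^{\gamma_0}}\Big)^{1/8}+n^{-\theta}.$$
*In particular, if $\theta>(d-2s)/(d+2s)$, the quota rule with $m=m_n$ has error $O(n^{-c})$.*

*Proof.* Consider the quota rule. We may assume $w:=(n^\gamma/m)^{1/4}\ge1$. Apply Proposition 3 with $L=\min(n,\lceil wn^{1/(1+\theta)}\rceil)$. Then
$$\Theta^2:=\frac mn\delta_n^2L^{1-\theta}\le2w\,mn^{-\gamma}=2w^{-3}.$$
Since $m\le n$, we have $\Lambda\le\Theta^2+\Theta$, so $\Lambda+\sqrt\Lambda\le Cw^{-3/4}$. The third term is at most $2w(mn^{-\gamma})^{1/2}=2/w$.

If $L<n$, then $L\ge wn^{1/(1+\theta)}$, and the last term is at most $w^{-2}+w^{-1/2}$. Thus $|v_n-v_0|\lesssim w^{-1/2}$, and we conclude by (1) and Proposition 1.

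The same computation with $\delta_n=1$ and $\gamma_0$ treats the blind rule. Finally, $\gamma>1$ is equivalent to $\theta>(d-2s)/(d+2s)$. ∎

### 4.3 Optimality and the value of a known density

In the next theorem the rules may use the responses and may know $R$. The proof is in Appendix C.

**Theorem 3 (Lower bounds).** *Let $g_{\inf}\le1/2$ and $Q\ge2$. Fix any kernel $R$ and any sequence of selection rules $T$ of sizes $m=m(n)\le n$.*

*(i) If $m/n^\gamma\to\infty$, then $\sup\Delta(T,\mathbb X)\to1$, where the supremum is over stationary $\mathbb X\in\mathcal L$ whose density is uniform on $B$.*

*(ii) If the rules do not depend on $g$ and $m/n^{\gamma_0}\to\infty$, then*
$$\liminf_n\ \sup_{\mathbb X\in\mathcal L}\Delta(T,\mathbb X)\ge1/2 .$$

*(iii) For each $\rho\in(0,1]$ there is an integer $\ell$, depending only on $\rho$, with the following property. If the rules do not depend on $g$ and $m\ge\rho n$, then $\liminf_n\sup\Delta(T,\mathbb X)\ge1/4$, where the supremum is over $\ell$-dependent designs satisfying $(H_1)$ and $(H_2)$.*

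**Remark 2.** Theorems 2 and 3 establish the last two rows of the table in the introduction. Part (iii) shows that Theorem 1 needs the knowledge of $g$ even for finitely dependent designs.

The lower bounds concern the selection of a sample that serves all purposes. A particular problem, such as estimating a smooth $r$, may be easier. We do not determine the logarithmic factors, whether $m\sim np$ is possible when $\gamma=1$, or the effect of smoothness $s>1$.

## Appendix A. Technical results

### A.1 Constants and notation

Put $Q_1=Q/g_{\inf}\ge1$. On $B$, the law of $X_t$ given $\mathcal F_{t-1}$ is $q_t\,d\nu$, where $q_t=pf_t/g$. We have
$$0\le q_t\le Q_1,\qquad\mathbb Eq_t\equiv p,\qquad|q_t(x)-q_t(y)|\le2Q_1^2|x-y|^s .$$
The boxes of any $N'$-grid have sides at most $Q_1/N'$. So $q_t$ oscillates by at most $2Q_1^3(N')^{-s}$ on each of them.

Let $e_t$ be $q_t$ minus its $\nu$-average on each cell. It is $\mathcal F_{t-1}$-measurable, and
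$$\mathbb Ee_t\equiv0,\qquad|e_t|\le\delta:=2Q_1^3N^{-s}.$$

For the blind rule, $X_t$ stands for $(X_t,\zeta_t)$, and $\nu$ for its product with the uniform law. The function $q_t$ and the mixing coefficients are unchanged, and we take $\delta=Q_1$. In both cases $\delta\lesssim\delta_n$ and $n/k\asymp(\log n)^4$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$ or $L^2(\nu\otimes\nu)$, and $\|\cdot\|_1$ for the norm of $L^1(\nu\otimes\nu)$. Set $\lambda=\min(1,m/k)$.

With $zy$ denoting concatenation, define
$$\varphi_z(y)=V(zy)-V(z),\qquad\psi_z(x,y)=\varphi_{zx}(y)-\varphi_z(y).$$
These functions vanish when an argument lies outside $B$, and $\varphi_z$ has mean zero on every cell.

Write $\psi_z=\psi_z^\circ+\psi_z^\bullet$, where $\psi_z^\bullet$ is the restriction to pairs lying in the same cell. If $x$ and $y$ lie in different cells, then $V(zxy)=V(zyx)$. Hence $\psi_z^\circ$ is symmetric and has mean zero on every cell in each variable.

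An integer subscript $t$ on $\varphi$ or $\psi$ means that $z=(X_1,\dots,X_{t-1})$. For $0\le u<t$,
$$v_t-v_{t-1}=\mathbb E\langle\varphi_t,q_t\rangle=\mathbb E\langle\varphi_t,e_t\rangle,\qquad\varphi_t=\varphi_{u+1}+\sum_{j=u+1}^{t-1}\psi_j(X_j,\cdot).\tag{2}$$

We use three known inequalities.

* **(F)** A martingale starting at $0$, with increments bounded by $1$ and predictable variation at most $v$, satisfies $\mathbb P(|M_n|\ge x)\le2\exp(-x^2/(2v+2x))$ [10].
* **(R1)** Martingale differences satisfy $\|\sum d_i\|_{L^\kappa}^2\le(\kappa-1)\sum\|d_i\|_{L^\kappa}^2$ for $\kappa\ge2$ [19].
* **(R2)** Under $(H_3)$, if $|h|\le1$ and $\mathbb Eh(X_1)=0$, then $\mathbb E\big(\sum_{t\le n}h(X_t)\big)^{2j}\le C_jn^j$ for each integer $j\ge1$ [20, Chapter 2].

### A.2 Statements of technical results

**Lemma 1.** *For every finite sequence $z$ and every $\kappa\ge2$:*

*(i) $\|\varphi_z\|\le\sqrt{\lambda/k}$;*

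*(ii) $\|\psi_z^\circ\|\le\lambda/k$;*

*(iii) $\|\psi_z^\bullet\|_1\le\sqrt\lambda\,k^{-3/2}$;*

*(iv) $\|\psi_z\|_1\le8\kappa\,k^{-1}V(z)^{1-1/\kappa}$.*

The powers of $\lambda$ come from the elementary non-adaptive case of the revealment bound of Schramm and Steif [22]. Part (iv) is an analogue of the level-two inequality for Boolean functions [17, Chapter 9].

**Lemma 2.** *Assume $(H_1)$–$(H_3)$ and use the quota rule. For every $D>0$ and $t-j\ge(\log n)^2$,*
$$\mathbb E\sup_B\big|\mathbb E[e_t\mid\mathcal F_j]\big|\le Cn^{-D}.$$

**Lemma 3.** *Assume $(H_1)$ and $(H_2)$. If $l\ge1$ and $J$ is a finite interval of integers with $\min J\ge j+l$, then*
$$\mathbb E\Big\|\sum_{t\in J}\mathbb E[e_t\mid\mathcal F_j]\Big\|\le2\delta|J|\beta_l+2\sqrt{Q_1|J|\beta_l}.$$

### A.3 Proofs of technical results

**Proof of Lemma 1.** Let $E$ denote expectation under $\Pi_z$, and let $U_c,U_c'$ be the first two free entries of row $c$. Define
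$$P_cG=E[G\mid U_c]-EG,\qquad P_c'G=E[G\mid U_c,U_c']-E[G\mid U_c],$$
$$P_{cc'}G=E[G\mid U_c,U_{c'}]-E[G\mid U_c]-E[G\mid U_{c'}]+EG\qquad(c<c').$$
By independence, these are orthogonal projections whose ranges are orthogonal to each other and to the constants. Moreover,
$$P_cF=\varphi_z(U_c),\qquad P_c'F=\varphi_{zU_c}(U_c'),\qquad P_{cc'}F=\psi_z^\circ(U_c,U_{c'}).$$

The function $F_\xi$ depends only on the rows $\xi_1,\dots,\xi_m$. A given row is among these with probability at most $\lambda$, and two given rows with probability at most $\lambda^2$. The Cauchy–Schwarz inequality in $\xi$ therefore gives $(P_cF)^2\le\lambda\,\mathbb E_\xi(P_cF_\xi)^2$, and similarly for the other projections. Since $F_\xi$ has variance at most $1/4$, Bessel's inequality yields
$$\sum_cE(P_cF)^2\le\frac\lambda4,\qquad\sum_cE(P_c'F)^2\le\frac\lambda4,\qquad\sum_{c<c'}E(P_{cc'}F)^2\le\frac{\lambda^2}4 .$$
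The first and third sums equal $k\|\varphi_z\|^2$ and $k^2\|\psi_z^\circ\|^2/2$. This proves (i) and (ii).

For (iii), note that $\psi_z^\bullet(U_c,U_c')=P_c'F-\varphi_z(U_c')$. Thus
$$\|\psi_z^\bullet\|_1\le k^{-2}\sum_c\big(E|P_c'F|+E|P_cF|\big)\le k^{-2}\sqrt{k\lambda}.$$

For (iv), $\psi_z^\bullet(U_c,U_c')$ is a signed sum of four nonnegative variables, each of mean $V(z)$. So $\|\psi_z^\bullet\|_1\le4V(z)/k$.

Next, put $W=\sum_{c<c'}P_{cc'}\big(\operatorname{sign}P_{cc'}F\big)$, so that $\|\psi_z^\circ\|_1=2k^{-2}E[FW]$. Each term of $W$ is bounded by $4$ and is centred in each of its two variables. Applying (R1) first in $c'$ and then in $c$ gives
$$\|W\|_{L^\kappa}\le4(\kappa-1)\tbinom k2^{1/2}\le3\kappa k .$$
As $0\le F\le1$, Hölder's inequality gives $E[FW]\le3\kappa k\,V(z)^{1-1/\kappa}$. Adding the two bounds proves (iv). ∎

**Proof of Lemma 2.** Let $N'=\lceil n^{D/s}\rceil$ and let $G$ range over the boxes of the $N'$-grid. Then
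$$\sup_B\big|\mathbb E[q_t\mid\mathcal F_j]-p\big|\le2Q_1^3(N')^{-s}+(N')^d\sum_G\big|\mathbb P(X_t\in G\mid\mathcal F_j)-\mathbb P(X_t\in G)\big|.$$
The expectation of the right-hand side is at most $2Q_1^3n^{-D}+2(N')^{2d}\alpha_{t-j}\le Cn^{-D}$. Subtracting cell averages at most doubles the supremum. ∎

**Proof of Lemma 3.** Fix a value of $(X_1,\dots,X_j)$ and let $H$ be the sum in the statement. We may assume $H\ne0$. Let $\tau$ be the total variation distance between the conditional and unconditional laws of $(X_t)_{t\in J}$, so that $\mathbb E\tau\le\beta_l$.

Set $h=H/\|H\|$ on $B$ and $h=0$ elsewhere. This is now a fixed function with mean zero on each cell. The sum $S=\sum_{t\in J}h(X_t)$ has mean $\|H\|$ under the conditional law and mean $0$ under the unconditional law.

Under either law, the $\nu$-density on $B$ of $X_t$ given its predecessors in $J$ is a conditional average of $q_t$. Hence the conditional mean of $h(X_t)$ is at most $\delta$ in absolute value, and its conditional second moment is at most $Q_1$. So $|S|\le\delta|J|+|M|$, where $M$ is a sum of martingale differences with second moment at most $Q_1|J|$.

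Couple the two laws so that they disagree with probability $\tau$. The Cauchy–Schwarz inequality on the event of disagreement gives
$$\|H\|\le2\delta|J|\tau+2\sqrt{Q_1|J|\tau}.$$
Take expectations and use Jensen's inequality. ∎

## Appendix B. Propositions of Section 4.1

### B.1 Proof of Proposition 1

Let $N_0=\lceil(\log n)^{2/s}\rceil$ and $\epsilon=N_0^{-d}(\log n)^{-2}$. For a box $G$ of the $N_0$-grid, consider the three quantities
$$\frac1n\sum_{t\le n}\mathbb P(X_t\in G\mid\mathcal F_{t-1}),\qquad\frac1n\sum_{t\le n}\mathbf 1_G(X_t),\qquad pN_0^{-d}.$$
By (F), the first two differ by more than $\epsilon$ with probability $O(n^{-D})$ for every $D$. Under $(H_3)$, the same holds for the last two, by (R2). Under $(H_3')$, the second quantity has variance at most $Cn^{-\theta}\log n$, so the last two differ by more than $\epsilon$ with probability $\lesssim n^{-\theta}$.

There are at most $C(\log n)^C$ boxes, and each $q_t$ oscillates by at most $C(\log n)^{-2}$ on each of them. Hence, outside an event of the announced probability,
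$$\inf_B\frac1n\sum_{t\le n}q_t\ge p-\frac C{(\log n)^2}\ge p\Big(1-\frac1{4\log n}\Big).\tag{3}$$

For either rule, the number of visits to a cell has compensator $\sum_t\int_{B_c}q_t\,d\nu$. The associated martingale has predictable variation at most $Q_1n/k$. The number of requests for the cell is binomial, with mean at most $\frac{np}k(1-\frac1{\log n})$.

Apply (F) to both counts, with $x=np/(4k\log n)$. Since $n/k\asymp(\log n)^4$, all $2k$ deviations are smaller than $x$, except with probability at most $4ke^{-c(\log n)^2}$. When this and (3) hold, every cell has at least $\frac{np}k(1-\frac1{2\log n})$ visits and at most that many requests. The rule then does not fail. ∎

### B.2 Proof of Proposition 2

Use (2) with $u=\max(0,t-L)$ and $L=\lceil(\log n)^2\rceil$. The term $\mathbb E\langle\varphi_{u+1},e_t\rangle$ vanishes if $u=0$. Otherwise it is $O(n^{-D-1})$ by Lemma 2, because $\varphi_{u+1}$ is $\mathcal F_u$-measurable and bounded by $1$.

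For each of the at most $L$ other terms, Lemma 1(iv) and Jensen's inequality give
$$\big|\mathbb E\langle\psi_j(X_j,\cdot),e_t\rangle\big|\le\delta Q_1\,\mathbb E\|\psi_j\|_1\le\frac{8\kappa Q_1\delta}k\,\bar v^{\,1-1/\kappa}.$$
Sum over $t$ and use $nL\delta/k\lesssim n^{-s/d}$. ∎

### B.3 Proof of Proposition 3

Cut $\{1,\dots,n\}$ into the blocks $I=(bL,(b+1)L]\cap\{1,\dots,n\}$, $b\ge0$. There are at most $2n/L$ of them. Fix one, put $u=\max(0,(b-1)L)$, and for $j\ge u$ set
$$H_j=\sum_{t\in I,\ t>j}\mathbb E[e_t\mid\mathcal F_j].$$
By (2),
$$\sum_{t\in I}(v_t-v_{t-1})=\mathbb E\langle\varphi_{u+1},H_u\rangle+\sum_j\mathbb E\langle\psi_j^\bullet(X_j,\cdot),H_j\rangle+\sum_j\mathbb E\langle\psi_j^\circ(X_j,\cdot),H_j\rangle,\tag{4}$$
where $j$ runs over the at most $2L$ integers with $u<j<\max I$.

Split the lags $t-j$ into dyadic ranges and apply Lemma 3 to each range. This gives
$$\Gamma:=\max_{j\ge u}\mathbb E\|H_j\|\lesssim\delta L^{1-\theta}+L^{(1-\theta)/2},\qquad\text{so that}\qquad\lambda\delta\Gamma\lesssim\Lambda .$$

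*First term of (4).* If $u=0$, then $H_u=0$. This is always the case when $L=n$. Otherwise all lags in $H_u$ exceed $L$, and Lemmas 1(i) and 3 bound the term by
$$C\sqrt{\lambda/k}\,\big(\delta L^{1-\theta}+L^{(1-\theta)/2}\big).\tag{5}$$

*Second term.* Since $|H_j|\le L\delta$, Lemma 1(iii) bounds it by
$$2L\cdot L\delta\cdot Q_1\sqrt\lambda\,k^{-3/2}.\tag{6}$$

*Third term.* Write $H_j=\mathbb E[H_j\mid\mathcal F_{j-1}]+D_j$. Because $\psi_j^\circ$ has mean zero on cells in its first variable,
$$\big\|\mathbb E[\psi_j^\circ(X_j,\cdot)\mid\mathcal F_{j-1}]\big\|=\Big\|\int\psi_j^\circ(x,\cdot)\,e_j(x)\,\nu(dx)\Big\|\le\frac{\delta\lambda}k .$$
The parts $\mathbb E[H_j\mid\mathcal F_{j-1}]$ therefore contribute at most
$$2L\lambda\delta\Gamma/k.\tag{7}$$

Since $e_t$ is $\mathcal F_{t-1}$-measurable, the $D_j$ are increments of the $L^2(\nu)$-valued martingale $\mathbb E[\sum_{t\in I}e_t\mid\mathcal F_j]$. Hence
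$$\sum_j\mathbb E\|D_j\|^2\le\mathbb E\Big\|\sum_{t\in I}e_t\Big\|^2\le2\sum_{t\in I}\mathbb E\langle e_t,H_{t-1}\rangle\le2L\delta\Gamma .$$
Also $\mathbb E\|\psi_j^\circ(X_j,\cdot)\|^2\le Q_1\lambda^2/k^2$ by Lemma 1(ii). By the Cauchy–Schwarz inequality, the $D_j$ contribute at most
$$\frac{2L\lambda}k\sqrt{Q_1\delta\Gamma}\le\frac{2L}k\sqrt{Q_1\lambda\delta\Gamma}.\tag{8}$$

Multiply (5)–(8) by $2n/L$, and use $\lambda\le m/k$, $n/k\lesssim1$ and $\delta\lesssim\delta_n$. The bounds (7), (8), (6) and (5) give, in that order, the four terms of the proposition. ∎

## Appendix C. Proof of Theorem 3

### C.1 A regime that is not observed

Fix $0<\eta\le\min(A,1)/2$, and put $L=n^{1/(1+\theta)}$ and $\epsilon=\eta L^{-\theta}$. Consider a stationary chain on $\{0,1\}$ which, at each step, is redrawn from the Bernoulli$(\epsilon)$ law with probability $1/L$ and otherwise stays put. Given the chain, let the $X_t$ be independent, with density $f^0$ in state $0$ and $f^1$ in state $1$.

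This design is stationary with density $(1-\epsilon)f^0+\epsilon f^1$. Since $x^\theta e^{-x}\le1$ for $x\ge0$,
$$\beta_l\le2\epsilon e^{-l/L}\le2\eta\,l^{-\theta}\le Al^{-\theta}.$$
It satisfies $(H_2)$ whenever $f^0$ and $f^1$ satisfy the bounds there, because each $f_t$ is a convex combination of them.

State $1$ is visited by time $n$ with probability at most $\epsilon(1+n/L)\le2\eta$. So the data are within $2\eta$, in total variation, of data from an i.i.d. design with density $f^0$.

### C.2 Proof of (i)

The idea is that observed points lie slightly more often where $f^0$ is large. On a scale finer than the spacing of the data, no selection can correct this.

*Construction.* Let $\phi(x)=2\operatorname{dist}(x,\partial B)$ on $B$, and $c_\phi=\int_B\phi^2$. Cut $B$ into $K^d$ congruent cubes, with $K=\lceil(16n/c_\phi)^{1/d}\rceil$. Let $\phi_c$ be the copy of $\phi$, of height $1$, on cube $c$. For signs $\sigma_c$, define
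$$h=\sum_c\sigma_c\phi_c,\qquad b=\frac{\epsilon K^{-s}}4,\qquad f^0=\frac{1+bh}{1+b\int h},\qquad f^1=1-\frac{1-\epsilon}\epsilon(f^0-1)\quad\text{on }B.$$

We have $|h|\le1$ and $|h(x)-h(y)|\le2K^s|x-y|^s$. So the supremum norm and the Hölder constant of $f^0-1$ are at most $\epsilon$. Hence $f^0$ and $f^1$ are densities satisfying the bounds of $(H_2)$. For every $\sigma$, the design of C.1 belongs to $\mathcal L$ and has uniform density. Also $b^2m\asymp\eta^2mn^{-\gamma}\to\infty$.

For $x_1,\dots,x_m\in B$, let $S=\sum_ih(x_i)$ and let $n_c$ be the number of indices $i$ with $x_i$ in cube $c$. Define
$$\mathcal G=\Big\{\sum_ih(x_i)^2\ge\frac{c_\phi m}2,\ \ \sum_cn_c^2\le bm^{3/2}\Big\},\qquad\mathcal A_\sigma=\mathcal G\cap\Big\{S\le\frac{c_\phi bm}{16}\Big\}.$$
The set $\mathcal G$ does not depend on $\sigma$. From now on the signs are independent and uniform.

*The target law.* Let the $x_i$ be i.i.d. uniform and independent of $\sigma$. Then $\mathbb Eh(x_1)^2=c_\phi$, and
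$$\mathbb ES^2\le\mathbb E\sum_cn_c^2\le m+m^2K^{-d}\le2m .$$
Since $b\sqrt m\to\infty$, the inequalities of Markov and Chebyshev show that the average probability of $\mathcal A_\sigma$ tends to $1$.

*The selected points.* At a cost of $2\eta$, replace the design by an i.i.d. sample from $f^0$. At a further cost $o(1)$, obtain this sample by choosing at random $n$ points of a Poisson process $\mathcal N$ on $B$ with intensity $2n(1+bh)$. This is possible because the total intensity is at least $3n/2$.

Given $\mathcal N$, the sample, the responses and the selected indices are independent of $\sigma$. The signs are conditionally independent, with
$$\mathbb E[\sigma_c\mid\mathcal N]=\tanh\Big(\sum_{x\in\mathcal N}\operatorname{artanh}\big(b\phi_c(x)\big)-2nb\int\phi_c\Big).$$
All terms of the sum are nonnegative, and $2n\int\phi_c\le c_\phi/8$. The function $\tanh$ is increasing and $1$-Lipschitz, and $\tanh u\ge u/2$ on $[0,1]$. So for *every* point $x$ of $\mathcal N$,
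$$\mathbb E[h(x)\mid\mathcal N]\ge\frac b2\,h(x)^2-\frac{bc_\phi}8 .$$

Condition on $\mathcal N$ and on the selected points. If these belong to $\mathcal G$, then $S$ has conditional mean at least $c_\phi bm/8$. Its conditional variance is at most $\sum_cn_c^2\le bm^{3/2}$. By Chebyshev's inequality, the average probability of $\mathcal A_\sigma$ is $O(1/(b\sqrt m))=o(1)$.

Comparing the two averages, some $\sigma$ gives $\Delta(T,\mathbb X)\ge1-2\eta-o(1)$. Since $\eta$ is arbitrarily small, (i) follows. ∎

### C.3 Proof of (ii) and (iii)

Suppose that one rule is applied to two designs. By the triangle inequality, the sum of its two errors is at least the distance between the two target laws minus the distance between the two laws of the data.

Take $f^0=1$ and $f^1(x)=\frac12+x^{(1)}$ on $B$, where $x^{(1)}$ is the first coordinate. The mixture with weight $\pi$ on $f^1$ is at least $1/2$, and under it $x^{(1)}$ has mean $\frac12+\frac\pi{12}$. By Chebyshev's inequality for the empirical mean, the targets with weights $\pi$ and $\pi'$ are at distance at least
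$$1-\frac C{m(\pi-\pi')^2},$$
with an absolute constant $C$.

For (ii), compare the i.i.d. uniform design with the design of C.1. The data are at distance at most $2\eta$. The targets are at distance $1-o(1)$, because $m\epsilon^2=\eta^2mn^{-\gamma_0}\to\infty$. Let $\eta\to0$.

For (iii), cut time into blocks of length $\ell$ and give the blocks independent Bernoulli$(\pi)$ states. Given the states, draw the $X_t$ independently from $f^0$ or $f^1$, according to the state of their block. Compare $\pi=\frac12$ with $\pi'=\frac12+u/\sqrt n$.

Choose $u=u(\rho)$ so that the targets are at distance at least $3/4$. Pinsker's inequality, applied to the states, bounds the distance between the data by $(2u^2\lceil n/\ell\rceil/n)^{1/2}$. This is at most $1/4$ when $\ell\ge64u^2$ and $n\ge\ell$. One of the two errors is then at least $1/4$. ∎
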